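# The Least Bias of Entropy Estimators on a Finite Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract**

For each fixed Rényi order $0<\alpha\le\infty$, this paper determines how many *iid* observations are needed before some estimator, with no restriction on its variance, has bias below a given constant at every distribution on $K$ letters. The answer is $K^{\beta(\alpha)+o(1)}$ with an explicit exponent. The exponent is $1/(2\alpha)$ for $\alpha\le1$. It is $1/2$ on $[1,4]$, except that $\beta(2)=1/3$ and $\beta(3)=4/9$. It then rises to $3/4$, changing its formula at each of the orders $4,11,26,57,\ldots$. For Shannon's entropy, the least worst-case bias with $n$ observations is of order $\ln(1+K/n^2)$. Lower bounds on quantum query complexity follow.

*AMS 2020 Subject Classifications.* Primary 62G05, 41A10; secondary 94A17, 68Q12. *Keywords and phrases.* Bias, Rényi entropy, Turing's formula, polynomial approximation on the simplex.

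## 1 Introduction.

Write $\mathscr P_K$ for the set of distributions $p=\{p_k\}$ on an alphabet of $K\ge2$ letters, with zero probabilities allowed. The Rényi entropy of order $\alpha$ is

$$H_\alpha=\frac1{1-\alpha}\ln\sum_{k=1}^Kp_k^\alpha. \tag{1}$$

Its limits are Shannon's entropy $H_1=-\sum_kp_k\ln p_k$ and the min-entropy $H_\infty=-\ln\max_kp_k$. Since Miller (1955), much of the work on estimating these quantities has aimed at removing bias. Zhang (2012) built from Turing's formula an estimator $\hat H_z$ of $H_1$ with mean

$$E(\hat H_z)=\sum_{v=1}^{n-1}\frac1v\sum_{k=1}^Kp_k(1-p_k)^v, \tag{2}$$

and Zhang (2013) proved it asymptotically normal and efficient at each non-uniform $p$. Its bias decays exponentially when $p$ is fixed. At the uniform distribution, however, (2) shows that the bias vanishes only if $n/K\to\infty$. One may therefore ask how much bias is forced by the sample size alone, whatever the estimator.

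For an independently and identically distributed (*iid*) sample of size $n$, let

$$B_\alpha(n,K)=\inf_{\hat H}\sup_{p\in\mathscr P_K}\big|E_p(\hat H)-H_\alpha(p)\big|,\qquad n_\alpha(K,\varepsilon)=\min\{n\ge1:B_\alpha(n,K)\le\varepsilon\}, \tag{3}$$

where $\hat H$ ranges over all estimators. This quantity has two other standard descriptions:

$$B_\alpha(n,K)=\min_{\deg Q\le n}\ \max_{\mathscr P_K}|Q-H_\alpha|=\frac12\max_{\pi,\pi'}\Big|\int H_\alpha\,d\pi-\int H_\alpha\,d\pi'\Big|. \tag{4}$$

Here $Q$ is a polynomial, and $\pi,\pi'$ are priors on $\mathscr P_K$ that give the sample the same law. Thus, when many populations are each sampled $n$ times, $2B_\alpha(n,K)$ is the worst-case ambiguity in their mean entropy that no number of populations can remove.

The sample size needed for a small *error* is well understood. It is of order $K/\ln K$ for $H_1$; see Valiant and Valiant (2011), Jiao, Venkat, Han and Weissman (2015) and Wu and Yang (2016). Other orders are treated by Acharya, Orlitsky, Suresh and Tyagi (2017), Adibi and Krysta (2026) and Wang (2026). Those lower bounds concern bias and variance together, so they do not bound (3). Paninski (2003) connected the bias for $H_1$ with polynomial approximation of $-x\ln x$. For $\alpha\ne1$, the logarithm in (1) prevents a letter-by-letter treatment.

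This paper finds the growth exponent of $n_\alpha(K,\varepsilon)$ for every order. For integers $m\ge1$ let

$$\beta_m(\alpha)=\frac34-\frac{1+m2^m/\alpha}{4(2^m-1)},\qquad a_m=2^m-m-1, \tag{5}$$

so that $a_3,a_4,a_5,\ldots$ are $4,11,26,\ldots$. Let

$$\beta(\alpha)=\begin{cases}1/(2\alpha),&0<\alpha\le1,\\ 1/2,&1\le\alpha\le4,\ \alpha\ne2,3,\\ 1/3,&\alpha=2,\\ 4/9,&\alpha=3,\\ \beta_m(\alpha),&a_m\le\alpha\le a_{m+1},\ m\ge3,\\ 3/4,&\alpha=\infty.\end{cases} \tag{6}$$

For example, $\beta(\alpha)=\frac57-\frac6{7\alpha}$ on $[4,11]$ and $\beta(\alpha)=\frac{11}{15}-\frac{16}{15\alpha}$ on $[11,26]$.

**Theorem 1.** *Fix $0<\alpha\le\infty$ and $\varepsilon>0$. As $K\to\infty$,*

$$n_\alpha(K,\varepsilon)=K^{\beta(\alpha)+o(1)}.$$

*If $\alpha<\infty$, there are constants $c,C>0$ depending only on $\alpha$ and $\varepsilon$ such that, for all large $K$,*

$$cK^{\beta(\alpha)}(\ln K)^{-1/3}\le n_\alpha(K,\varepsilon)\le K^{\beta(\alpha)}(\ln K)^C.$$

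**Corollary 1.** *Fix $0<\alpha\le\infty$ and $\varepsilon>0$. Suppose that, for strings of every length over $K$ letters, a quantum algorithm making $T$ queries estimates $H_\alpha$ of the letter frequencies to within $\varepsilon$ with probability at least $2/3$. Then $T\ge K^{\beta(\alpha)-o(1)}$.*

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $n\ge1$ and $K\ge2$,*

$$c\ln(1+K/n^2)\le B_1(n,K)\le\ln(1+K/n^2).$$

Two of the exponents are familiar from quantum query complexity. The value $1/3$ is that of the collision problem (Aaronson and Shi, 2004), and $1/2$ was obtained for Shannon's entropy, up to logarithms, by Bun, Kothari and Thaler (2020). For $\alpha>1$, Li and Wu (2019) proved quantum lower bounds with exponent $\max\{\frac13,\frac12-\frac1{2\alpha}\}$. Corollary 1 improves this exponent for every $\alpha>1$ other than $2$. For $\alpha<1$ it matches the exponent of the algorithm of Wang, Zhang and Li (2024).

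The number $\beta_m(\infty)$ is the exponent of the $m$-distinctness algorithm of Belovs (2012). The polynomial lower bounds for that problem in Bun, Kothari and Thaler (2020) and Mande, Thaler and Zhu (2020) have smaller exponents, so a different argument is used here. It is the induction on divided differences in Lemma 2, whose first step is related to the small-range bound of Zhandry (2012). The upper bound adapts two earlier ideas: Chebyshev amplification of a subsample, from Sherstov (2020), and the staged search for multiple collisions, from Hosoyamada, Sasaki, Tani and Xagawa (2019) and Liu and Zhandry (2019). The stick-breaking priors with matched moments in (14) were used for Shannon's entropy by Lyu and Huang (2026).

## 2 Proofs

The mean of an estimator is a polynomial in $p$ of degree at most $n$. Conversely, each monomial of degree at most $n$ is the probability of an event. This gives the first equality in (4). The second is Hahn–Banach duality, because two priors give the sample the same law exactly when their moments agree up to degree $n$.

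Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on parameters declared fixed. Put $L=\ln K$, and write $\tilde O(x)$ for a quantity at most $xL^C$ for large $K$.

Both bounds use the same scales. For real $n\ge1$ and $0<\lambda\le1/n$, let

$$\Lambda_1=\frac1n,\qquad\Lambda_{j+1}=\sqrt{\lambda\Lambda_j},\qquad A_0=n^2,\qquad A_j=\frac{n^2}{\Lambda_1\cdots\Lambda_j}. \tag{7}$$

Then $\Lambda_j=\lambda(n\lambda)^{-2^{1-j}}$ is non-increasing in $j$ and at least $\lambda$, and

$$A_{j-1}\lambda^{j-1}=(n^2\Lambda_j)^2,\qquad A_{m-1}\lambda^{m(1-1/\alpha)}=\big(n\lambda^{\beta_m(\alpha)}\big)^{4-2^{2-m}}. \tag{8}$$

From (5), $\beta_{m+1}(\alpha)\ge\beta_m(\alpha)$ if and only if $\alpha\ge a_{m+1}$. Hence $\beta(\alpha)\ge\beta_m(\alpha)$ for all $m$ when $\alpha>1$. Equality holds for some $m\ge2$ when $\alpha\in\{2,3\}\cup[4,\infty)$, and $\beta_m(\infty)\uparrow3/4$.

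Let $D_j(z)$ be the functional that takes a polynomial $g$ to its divided difference $g[0,\lambda,\ldots,j\lambda,z]$. The value is a polynomial in $z$, and it is zero if $\deg g\le j$. For real $z>j\lambda$, the functional $D_j(z)$ is a signed measure with mass $1/\prod_{l=0}^j(z-l\lambda)$ at $z$. Its mass at each of $0,\lambda,\ldots,j\lambda$ is at most $1/[(z-j\lambda)\lambda^j]$ in absolute value.

Let $\mathcal S$ be the probability simplex in $\mathbb R^{d+1}$, $d\ge1$, and let $\mathcal A=\{w\in\mathbb C^{d+1}:\sum_lw_l=1\}$. Call $w\in\mathcal A$ *$\delta$-close* if its $\ell_1$ distance from $\mathcal S$ is at most $2\delta$. Part 1 of the next lemma is classical; see Baran (1992).

**Lemma 1.**

1. *Let $Q$ have degree at most $n$ and $|Q|\le1$ on $\mathcal S$. Then $|Q(w)|\le(2\|w\|_1)^n$ on $\mathcal A$, and $|Q(w)|\le e^{2n\sqrt\delta}$ if $w$ is $\delta$-close.*
2. *Let $f$ be a polynomial on $\mathcal A^k$. Suppose that $|f|\le a$ on $\mathcal S^k$, and that $|f|\le ae^b$ whenever all $k$ arguments have $\ell_1$ norm at most $4$. If all $k$ arguments are $\delta$-close, with $0<\delta\le1$, then $|f|\le ae^{b\sqrt\delta}$.*

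*Proof.* Write $w_l=(x_l+iy_l)^2$ with real vectors $x,y$. Then $|x|^2-|y|^2=1$ and $x\cdot y=0$. So $x=\hat x\cosh s$ and $y=\hat y\sinh s$ for orthonormal $\hat x,\hat y$ and some $s\ge0$. The curve

$$w_l(\zeta)=(\hat x_l\cos\zeta+\hat y_l\sin\zeta)^2$$

lies in $\mathcal A$, maps the real line into $\mathcal S$, and satisfies $w(is)=w$ and $\|w(\zeta)\|_1=\cosh(2\operatorname{Im}\zeta)$. If $w$ is $\delta$-close, then $1+2s^2\le\cosh2s\le1+2\delta$, so $s\le\sqrt\delta$.

In Part 1, $Q(w(\zeta))$ is a trigonometric polynomial of degree at most $2n$, bounded by $1$ on the real line. Thus $|Q(w)|\le e^{2ns}$, which gives both bounds.

In Part 2, take such a curve $w^{(l)}$ and number $s_l$ for each argument. Evaluate $f$ at the points $w^{(l)}(\zeta s_l/\sqrt\delta)$. The result is bounded by $a$ for real $\zeta$, and by $ae^b$ for $0\le\operatorname{Im}\zeta\le1$, since $\cosh2<4$. The three-lines theorem at $\zeta=i\sqrt\delta$ gives the claim. □

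The next lemma limits how a bounded polynomial can respond to one letter when the other letters are small.

**Lemma 2.** *Fix $m\ge1$. Let $1\le n\le M$ and $\lambda=1/(6mM)$, and let $\mu_0$ be uniform on $\{0,\lambda,\ldots,(m-1)\lambda\}$. Let $Q$ be a symmetric polynomial in $M$ variables, of degree at most $n$, with $|Q|\le1$ on $\{x_i\ge0,\ \sum_ix_i\le1\}$. Put*

$$u(z)=\int Q(z,\cdot)\,d\mu_0^{\otimes(M-1)}.$$

*For $m\lambda\le t\le1/2$, some polynomial of degree less than $m$ is within $CA_{m-1}t^m$ of $u$ on $[m\lambda,t]$.*

*Proof.* For $0\le j<m$, $1\le k\le M$ and $z\in\mathbb C^k$, let $\|z\|=\max_i|z_i|$ and

$$\psi_{j,k}(z)=\big(D_j(z_1)\otimes\cdots\otimes D_j(z_k)\otimes\mu_0^{\otimes(M-k)}\big)Q.$$

It will be shown by induction on $j$, with constants independent of $k$, that

$$|\psi_{j,k}(z)|\le(CA_j/k)^k\exp\big\{Cn\sqrt{k(\lambda+\|z\|)}\big\}\quad\text{on }\mathbb C^k, \tag{9}$$

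and, for $j\ge1$, that

$$|\psi_{j,k}(z)|\le(CA_j/k)^k\quad\text{on }[j\lambda,\ j\lambda+\Lambda_j/6]^k. \tag{10}$$

Lemma 1 is applied to $Q$ by adding the coordinate $1-\sum_ix_i$. Cauchy's estimate will be used in the form

$$|g[a,b]|\le\rho^{-1}\max_{|w|\le R+\rho}|g(w)|\qquad(|a|,|b|\le R).$$

For $j=0$, apply this estimate in each of the first $k$ variables, with $R=\|z\|$ and $\rho=k/n^2$. The points involved are $k(R+\rho)$-close. Part 1 of Lemma 1 gives $|\psi_{0,k}|\le\rho^{-k}\exp\{2n\sqrt{k(R+\rho)}\}$, which implies (9).

Now let $j\ge1$ and assume (9) for $j-1$. The function $\psi_{j,k}$ arises from $\psi_{j-1,k}$ by the operation $g\mapsto g[j\lambda,\cdot]$ in each variable. Cauchy's estimate with $R=\rho=\|z\|+m\Lambda_j$ gives

$$|\psi_{j,k}(z)|\le(CA_j/k)^k\exp\big\{Cn\sqrt{k(\Lambda_j+\|z\|)}\big\}. \tag{11}$$

Put $r=n^2\Lambda_j$. If $k\ge r$, then (11) implies (10). Suppose $k<r$, and set

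$$z_i=j\lambda+\frac{\Lambda_j\xi_i}6,\qquad v_i=\frac{\lambda^{j-1}\Lambda_j\eta_i}{36m^2k},\qquad\mu=\mu_0+\frac1M\sum_{i=1}^kv_iD_j(z_i).$$

Then $f(\xi,\eta)=\mu^{\otimes M}Q$ is a polynomial. By the symmetry of $Q$,

$$f=\mu_0^{\otimes M}Q+\sum_{l=1}^M\binom Ml M^{-l}\sum_{i_1,\ldots,i_l}v_{i_1}\cdots v_{i_l}\,\psi_{j,l}(z_{i_1},\ldots,z_{i_l}). \tag{12}$$

First let every pair $(\xi_i,\eta_i)$ lie in the triangle $0\le\eta_i\le\xi_i\le1$. The perturbation changes the mass of each atom of $\mu_0$ by at least $-1/(6m^2M\lambda)=-1/m$, and its other atoms are positive. It annihilates constants and linear functions. Hence $\mu$ is a probability measure on $[0,1/(3n)]$ with mean at most $1/(6M)$.

Let $S$ be the sum of $M$ independent draws from $\mu$. On $\{S>1\}$, Part 1 of Lemma 1 gives $|Q|\le(4S)^n\le e^{2nS}\le e^{n(3S-1)}$. Since $e^y\le1+2y$ on $[0,1]$, one has $Ee^{3nS}\le(1+n/M)^M\le e^n$. Therefore $|f|\le2$ on the product of the triangles.

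Next let all $\xi_i,\eta_i$ be complex with modulus at most $4$. By (8), $A_j\lambda^{j-1}\Lambda_j=r^2$. Using (11), (12) and $\sqrt{lr}\le l+r$,

$$|f|\le1+\sum_{l\ge1}\frac1{l!}\Big(\frac{Cr^2}l\Big)^le^{C\sqrt{lr}}\le e^{Cr}\sum_{l\ge0}\frac{(Cr)^{2l}}{(l!)^2}\le e^{Cr}.$$

Apply Part 2 of Lemma 1 in the barycentric coordinates $(\eta_i,\xi_i-\eta_i,1-\xi_i)$. It gives $|f|\le2e^{Ck}$ whenever all $\xi_i\in[0,1]$ and all $|\eta_i|\le(k/r)^2$. By Cauchy's inequality, the coefficient of $\eta_1\cdots\eta_k$ in $f$ is at most $2e^{Ck}(r/k)^{2k}$ in modulus. By (12), that coefficient equals

$$\frac{M(M-1)\cdots(M-k+1)}{M^k}\Big(\frac{\lambda^{j-1}\Lambda_j}{36m^2k}\Big)^k\psi_{j,k}(z).$$

The first factor is at least $k!/k^k\ge e^{-k}$, and $r^2/(\lambda^{j-1}\Lambda_j)=A_j$. This proves (10).

To close the induction, regard $\psi_{j,k}$, for any $k$, as a function of $\xi$. Put $\delta=6(\|z\|+m\lambda)/\Lambda_j$, so that $|\xi_i|\le\delta$. If $\delta>1$, then (11) already gives (9). If $\delta\le1$, apply Part 2 of Lemma 1 in the coordinates $(\xi_i,1-\xi_i)$. By (10) and (11), one may take $a=(CA_j/k)^k$ and $b=Cn\sqrt{k\Lambda_j}$. Then $b\sqrt\delta\le Cn\sqrt{k(\lambda+\|z\|)}$, which is (9).

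Finally, $\psi_{j,1}(z)=u[0,\lambda,\ldots,j\lambda,z]$. Take the largest $j<m$ such that $j=0$ or $t\le\Lambda_j/6$. Then $u$ is within $CA_jt^{j+1}$ of a polynomial of degree at most $j$ on $[m\lambda,t]$. For $j\ge1$ this follows from Newton's interpolation formula and (10). For $j=0$ it follows from Markov's derivative inequality, since $|u|\le1$ on $[0,1/2]$. By the choice of $j$,

$$A_{m-1}t^m=A_jt^{j+1}\prod_{j<i<m}(t/\Lambda_i)\ge6^{-m}A_jt^{j+1}.\qquad\square$$

A second obstruction comes from probabilities below $1/n^2$. Define the Fejér polynomial $\phi$, of degree $n-1$, by

$$\phi(\sin^2\theta)=\frac{\sin^2n\theta}{n^2\sin^2\theta},\qquad\text{so that}\quad\phi(0)=1,\quad0\le\phi(x)\le\min\Big\{1,\frac1{n^2x}\Big\}\ \text{ on }(0,1]. \tag{13}$$

Let $h(x)=-x\ln x-(1-x)\ln(1-x)$.

**Lemma 3.** *Fix $j\ge1$ and let $0<j\lambda\le z\le1/(32n^2)$. There are probability measures $\mu_+,\mu_-$ on $[0,1]$, with equal moments up to order $n$, such that:*

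1. *$\mu_+(\{z\})\ge c(\lambda/z)^{j-1}$, and $\int x^\alpha d\mu_-\le(j\lambda)^\alpha+Cz^\alpha(n^2z)^{j-\alpha}$ for $0<\alpha\le j$.*
2. *If $j=1$, then $\int h\,d(\mu_+-\mu_-)\ge cz\,[\ln(1/(n^2z))-C]$.*

*Proof.* The zeros $x_i=\sin^2((2i-1)\pi/(8n))$, $1\le i\le2n$, of the Chebyshev polynomial $T_{2n}(1-2x)$ satisfy $i/(4n)\le\sqrt{x_i}\le i/n$. In particular $x_i\ge2z$. The derivative of that polynomial at $x_i$ has modulus $2n/\sqrt{x_i(1-x_i)}$. So the Lagrange basis satisfies $|\ell_i(z)|\le1/(n\sqrt{x_i})\le4/i$. Also $\phi(z)\ge1/2$.

For $\deg g\le n$, interpolating $g\phi$ gives

$$g(z)=\sum_iw_ig(x_i),\qquad w_i=\frac{\ell_i(z)\phi(x_i)}{\phi(z)},\qquad|w_i|\le Ci^{-3},\qquad\sum_iw_i=1.$$

Hence the signed measure

$$\nu=\prod_{l=0}^{j-1}(z-l\lambda)\cdot\Big[D_{j-1}(z)-\sum_iw_iD_{j-1}(x_i)\Big]$$

annihilates all polynomials of degree at most $n$. Its mass at $z$ is $1$. In absolute value, its mass is at most $|w_i|(z/x_i)^j$ at $x_i$ and at most $C(z/\lambda)^{j-1}$ at each of $0,\ldots,(j-1)\lambda$.

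Divide the positive and negative parts of $\nu$ by $C(z/\lambda)^{j-1}$, with $C$ large, and complete them to probability measures with mass at $0$. Part 1 follows. For Part 2, note that $h(x)/x=\ln(1/x)+O(1)$, so

$$\int h\,d\nu=z\sum_iw_i\ln(x_i/z)+O(z)=z\ln\frac1{n^2z}+O(z).\qquad\square$$

Given such a pair, draw $V_1,\ldots,V_M$, $M<K$, independently from $\mu_+$ or from $\mu_-$. Set

$$p_k=V_k\prod_{i<k}(1-V_i),\qquad k\le M, \tag{14}$$

and divide the leftover mass among the other letters in fixed proportions. Every coordinate of $p$ is affine in each $V_i$. So the two priors have equal moments up to degree $n$, and $2B_\alpha(n,K)\ge|E_+H_\alpha-E_-H_\alpha|$.

The upper bound needs two known facts; see Sachdeva and Vishnoi (2014).

**Lemma 4.**

1. *For integers $M,d\ge1$, some polynomial $\sum_{i=0}^dc_iy^i$ with $\sum_i|c_i|\le e^d$ is within $2e^{-d^2/(2M)}$ of $y^M$ on $[-1,1]$.*
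2. *For $s>0$ and $a\ge1$, some polynomial of degree at most $C(\sqrt{sa}+a)$ is within $e^{-a}$ of $e^{-sy}$ on $[0,1]$.*

Part 1 comes from the identity $y^M=E\,T_{|S_M|}(y)$, where $S_M$ is a simple random walk, by discarding $|S_M|>d$. Part 2 then comes from $e^{-sy}=E(1-y)^Y$ with $Y$ Poisson of mean $s$.

Let $\mathrm{po}(j;a)=e^{-a}a^j/j!$ and $\mathrm{Po}(j;a)=\sum_{i\le j}\mathrm{po}(i;a)$. Markov's inequality gives $\mathrm{Po}(j;a)\le2^je^{-a/2}$. Let $X$ be the number of letters seen exactly $j$ times in a Poisson sample of mean size $N$. This is the statistic behind Turing's formulae, and

$$\Pi_{j,N,\gamma}(p)=Ee^{-\gamma X}=\prod_{k=1}^K\big[1-(1-e^{-\gamma})\,\mathrm{po}(j;Np_k)\big].$$

For numbers $0<\tau_1\le\cdots\le\tau_j\le N$, called *deadlines*, put

$$\pi_0=\prod_{i=1}^j\frac{\tau_i}N,\qquad W(p)=\sup_{0<s<N}\ s^2\sum_{k=1}^Kp_k\,\mathrm{Po}(j;sp_k)\prod_{i:\,\tau_i\le s}(\tau_ip_k). \tag{15}$$

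**Lemma 5.** *Fix $C_0$. Let $1\le j\le L^{C_0}$, $0<N\le K^{C_0}$ and $0<\gamma\le1$, and let $n\ge1$ satisfy $n^2\ge\max\{N,\gamma N/\pi_0\}$. For large $K$ there are a function $G:\mathscr P_K\to[0,1]$ and a polynomial $Q$ of degree $\tilde O(n)$ such that*

$$|Q-G\,\Pi_{j,N,\gamma}|\le1/K\ \text{ on }\mathscr P_K,\qquad G(p)\ge1-1/K\ \text{ whenever }W(p)\le n^2.$$

*Proof.* If $N\le n$, reset every deadline to $N$; the function $W$ is not used in that case. Put $\Delta=n^2/\max\{N,n\}$. In both cases $\Delta\ge1$ and $\gamma\le\pi_0\Delta$.

Let letter $k$ arrive according to a Poisson process of rate $p_k$, independently of the other letters. Call a letter *alive* at time $s$ if it has arrived at most $j$ times by then and, for every $\tau_i\le s$, its $i$th arrival came by time $\tau_i$.

Let $J\ge0$ be the least integer with $s_0=2^{-J}N\le n$, and put $s_l=2^ls_0$. Use the windows $I_0=[0,s_0]$ and $I_l=(s_{l-1},s_l]$ for $1\le l\le J$. In window $l$, *record* the arrivals of the set $S_l$ of letters alive at its start. The earlier record determines $S_l$. Let $R_l$ be the number of arrivals recorded in window $l$, and let

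$$b_l=\frac{n^2}{\max\{s_l,n\}},\qquad\mathcal E_\rho=\{R_l\le\rho b_l\text{ for all }l\},\quad\rho\ge1.$$

Then $\Delta\le b_l\le n$, $|I_l|b_l\le n^2$ and $J=O(L)$.

*Step 1: polynomial approximation.* Let $Z\in[0,1]$ be a function of the record. Then $E_p(Z1_{\mathcal E_\rho})$ is within $e^{-\rho\Delta}$ of a polynomial of degree $\tilde O(\rho n)$, uniformly in $p$.

Indeed, given the past, the record in window $l$ has density

$$\exp\Big\{-|I_l|\sum_{k\in S_l}p_k\Big\}\,p_{k_1}\cdots p_{k_r}$$

on ordered arrival times and labels $k_1,\ldots,k_r\in S_l$. Replace the exponential using Part 2 of Lemma 4, with $a=L^2\rho b_l$. The degree required is $\tilde O(\rho n)$. On $\{r\le\rho b_l\}$, the $L^1$ norm of the change in the density is at most

$$e^{-a}\sum_{r\le\rho b_l}\frac{N^r}{r!}\le e^{1-a}(1+N)^{\rho b_l}\le\frac{e^{-\rho\Delta}}{2(J+1)}.$$

Composing the $J+1$ windows changes the expectation by at most $e^{-\rho\Delta}$ and yields the required polynomial.

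*Step 2: concentration.* Put $\kappa=1/(10(j+L))$. For $l\ge1$, write $R_l=\sum_kR_{lk}$ as a sum of independent contributions of the letters. With $s=s_{l-1}$,

$$E(3/2)^{R_{lk}}\le1+\mathrm{Po}(j;sp_k)\,e^{sp_k/2}\le1+2^j.$$

Hence $E[e^{\kappa R_{lk}};\,\kappa R_{lk}>1]\le(1+2^j)e^{1-0.4/\kappa}\le1/K$. On $[0,1]$ one has $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Multiplying over the letters gives

$$Ee^{\kappa R_l}\le e^{1+2\kappa ER_l},\qquad Ee^{-\kappa R_l}\le e^{1-\kappa ER_l/2}.$$

These bounds also hold for the Poisson variable $R_0$. With $w=\max_lER_l/b_l$, it follows that

$$P(\mathcal E_\rho^c)\le(J+1)e^{1-\kappa\rho\Delta/2}\ \text{ if }w\le\rho/4,\qquad P(\mathcal E_\rho)\le e^{1-\kappa\rho\Delta}\ \text{ if }w\ge4\rho. \tag{16}$$

A letter alive at time $s$ has distinct arrivals meeting all the deadlines $\tau_i\le s$, and at most $j$ arrivals in $[0,s]$. Taking the expected number of such tuples of arrivals shows that letter $k$ is alive with probability at most $\mathrm{Po}(j;sp_k)\prod_{\tau_i\le s}(\tau_ip_k)$. Thus $ER_l\le W(p)/s_{l-1}$ for $l\ge1$, while $ER_0\le b_0$. So $W(p)\le n^2$ implies $w\le2$.

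*Step 3: amplification.* Let $X'$ be the number of letters alive at time $N$, which is a function of the record. A letter with exactly $j$ arrivals meets its deadlines with a probability $\pi\ge\pi_0$ that does not depend on $p$. Given $X$, the count $X'$ is therefore binomial with parameters $X$ and $\pi$. For $0\le a\le\pi$,

$$Ee^{-aX}=EZ_a,\qquad Z_a=\Big(1-\frac{1-e^{-a}}\pi\Big)^{X'}\in[0,1].$$

Take $d=\lceil6L\rceil\lceil\Delta\rceil\le14L\Delta$ and $M=d\lceil\Delta\rceil$, so that $d\gamma/M\le\pi$. Part 1 of Lemma 4, with $y=e^{-\gamma X/M}$, gives

$$\Big|\Pi_{j,N,\gamma}-\sum_{i=0}^dc_i\,EZ_{i\gamma/M}\Big|\le2K^{-3},\qquad\sum_i|c_i|\le e^{14L\Delta}.$$

*Step 4: conclusion.* Take $\rho=L^2/\kappa$, and put

$$G=P(\mathcal E_\rho),\qquad U=\sum_ic_i\,E\big(Z_{i\gamma/M}1_{\mathcal E_{16\rho}}\big).$$

Always $|U|\le e^{14L\Delta}$. If $w\le4\rho$, the first bound in (16), applied at $16\rho$, gives $|U-\Pi_{j,N,\gamma}|\le3K^{-3}$. If $w>4\rho$, the second bound gives $G\le e^{1-L^2\Delta}$. In both cases $|GU-G\Pi_{j,N,\gamma}|\le3K^{-3}$.

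Replace $G$ and each expectation in $U$ by its polynomial from Step 1, and call the resulting product $Q$. Then $|Q-GU|\le3e^{(14L-\rho)\Delta}$, which proves the first assertion. The second follows from $w\le2$ and (16). □

*Proof of Theorem 1.* The case $\alpha=1$ follows from Theorem 2, which is proved independently below. For finite $\alpha\ne1$, put $F=\sum_kp_k^\alpha$ and $F_0=\min\{1,K^{1-\alpha}\}$, so that $F_0\le F\le K$.

*Lower bound from one large letter.* Fix $1<\alpha\le\infty$ and $m\ge2$. Suppose that a polynomial $P$ of degree at most $n$ is within $\varepsilon$ of $H_\alpha$ on $\mathscr P_K$. Put $M=\lfloor K/2\rfloor$. One may assume $n\le M$.

Give the first $M$ letters masses $x_1,\ldots,x_M$, and share the remainder equally among the other letters. Symmetrize $P$ in $x$ and divide by $L+\varepsilon$. This produces a polynomial $Q$ as in Lemma 2.

Let $t_0=K^{1/\alpha-1}$, which is at least $m\lambda$. Let $x_1=z\in[t_0,1/2]$, with $x_2,\ldots,x_M$ in the support of $\mu_0$. Every letter but the first then has mass at most $2/K$, so

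$$H_\alpha=L-\frac{\ln(z/t_0)}{1-1/\alpha}+O(1).$$

Fix $Y\ge2$ and apply Lemma 2 with $t=Yt_0$. It shows that $\ln y$ is within

$$C+CL\,A_{m-1}(Yt_0)^m$$

of a polynomial of degree less than $m$ on $[1,Y]$, where $C$ does not depend on $Y$.

The distance from $\ln y$ to such polynomials tends to infinity with $Y$. To see this, rescale to $[1/Y,1]$, and note that the maximum of such a polynomial on $[0,1]$ is at most a constant times its maximum on $[1/2,1]$. A large enough fixed $Y$ therefore forces $A_{m-1}t_0^m\ge c/L$. By (8), and because $4-2^{2-m}\ge3$,

$$n\ge cK^{\beta_m(\alpha)}L^{-1/3}.$$

This is the lower bound for $\alpha\in\{2,3\}\cup[4,\infty)$. For $\alpha=\infty$, take $m$ arbitrarily large.

*Lower bound from many small letters.* Let $\alpha$ be a non-integer. Put $j=\lceil\alpha\rceil$ and $\lambda=K^{-1/\min\{\alpha,1\}}/j$, so that $K(j\lambda)^\alpha=F_0$. Apply Lemma 3 with $z=Y\lambda$, where $Y\ge j$ is fixed.

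If $n^2\lambda$ is below a small constant depending on $Y$, then $\int x^\alpha d\mu_-\le2F_0/K$. The common mean of $\mu_\pm$ is then at most $2/K$. This follows from Jensen's inequality if $\alpha>1$, and from $x\le x^\alpha$ if $\alpha<1$.

Use (14) with $M=\lfloor K/16\rfloor$. Share the leftover mass equally if $\alpha>1$, and put it on one letter if $\alpha<1$. Then $E_-F\le CF_0$, so $E_-\ln(F/F_0)\le C$.

Under $\mu_+$, the event $\sum_kV_k\le1/2$ has probability at least $3/4$, and on it $p_k\ge V_k/2$ for $k\le M$. With probability tending to one, at least $cKY^{1-j}$ of the $V_k$ equal $z$. Since $F\ge F_0$ always,

$$E_+\ln(F/F_0)\ge\tfrac12\ln\big(cY^{\alpha+1-j}\big).$$

Here $c$ and $C$ do not depend on $Y$, and $\alpha+1-j>0$. For large $Y$ it follows that $B_\alpha(n,K)>\varepsilon$. Hence $n_\alpha(K,\varepsilon)\ge c\lambda^{-1/2}$, which covers the remaining orders.

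*Upper bound for finite $\alpha\ne1$.* Put $\delta=L^{-2}$. In the identity

$$\ln F=\int_0^\infty\big(e^{-v}-e^{-vF}\big)\frac{dv}v,$$

the range outside $[K^{-2},L/F_0]$ contributes $O(1/K)$, and this interval has logarithmic length $O(L)$. So it suffices, for each $v$ in the interval, to approximate $e^{-vF}$ within $C\delta$ on $\mathscr P_K$ by a polynomial of degree $\tilde O(K^{\beta(\alpha)})$. The resulting bias is $O(1/L)$.

If $\alpha>1$, put $\lambda=\min\{1,v^{-1/(\alpha-1)}\}$ and $t=\lambda^{1-1/\alpha}$. Then $v\le t^{-\alpha}$ and $1/\lambda=\tilde O(K)$. Define $x_0$, $N_*$ and $n_0$ as follows.

| Order | $x_0$ | $N_*$ | $n_0$ |
|---|---|---|---|
| $\alpha<1$ | $(\delta/(LK))^{1/\alpha}$ | $L/x_0$ | $K^{1/(2\alpha)}$ |
| $\alpha>1$, $\alpha\ne2,3$ | $\lambda\delta^{1/(\alpha-1)}$ | $L/x_0$ | $\lambda^{-\beta(\alpha)}$ |
| $\alpha=2,3$ | $0$ | $1/t$ | $\lambda^{-\beta(\alpha)}$ |

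In every case $N_*=\tilde O(n_0^2)$ and $n_0=\tilde O(K^{\beta(\alpha)})$. The letters with $p_k<x_0$ contribute at most $\delta$ to $vF$.

Let $j_0=\lfloor\alpha\rfloor+1$, $\theta=\delta^{1/(j_0-\alpha)}$ and $\eta=1/\lceil L/(\delta\theta^\alpha)\rceil$. Form the list of triples

$$(j,N,g)=\Big(j_0,\ N,\ \frac{\eta\,j_0!}{\Gamma(j_0-\alpha)}\,vN^{-\alpha}\Big),\qquad N=N_*e^{-l\eta}\ge1/K,\quad l=0,1,\ldots.$$

If $\alpha\in\{2,3\}$, add $1/\eta$ copies of $(\alpha,\ N_*,\ \eta\,\alpha!\,vN_*^{-\alpha})$. The list has $\tilde O(1)$ members, and each has $\alpha\le j\le\alpha+1$.

With $\gamma=\min\{g,1\}$, the product of the $\Pi_{j,N,\gamma}$ over the list is $\exp\{-\sum_kf(p_k)\}$, where

$$f(x)=-\sum_{\text{list}}\ln\big[1-(1-e^{-\gamma})\,\mathrm{po}(j;Nx)\big].$$

This function satisfies

$$f(x)\le(1+C\delta)\,vx^\alpha\ \text{ on }[0,1],\qquad f(x)\ge(1-C\delta)\min\{vx^\alpha,L\}\ \text{ on }[x_0,1]. \tag{17}$$

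To verify (17), note that each term of $f$ lies between $(1-e^{-\gamma})\,\mathrm{po}(j;Nx)$ and $g\,\mathrm{po}(j;Nx)$. For the triples with $j=j_0$,

$$g\,\mathrm{po}(j_0;Nx)=vx^\alpha\,\eta\,\chi(\ln(Nx)),\qquad\chi(y)=\frac{\exp\{(j_0-\alpha)y-e^y\}}{\Gamma(j_0-\alpha)}.$$

The function $\chi$ is a bounded unimodal probability density. Its Riemann sums of step $\eta$ over any interval therefore have error $O(\eta)$. Its mass below $\ln\theta$ is $O(\delta)$. If $\alpha\notin\{2,3\}$ and $x\ge x_0$, its mass above $\ln(N_*x)$ is also $O(\delta)$. If $\alpha\in\{2,3\}$, that upper mass is $e^{-N_*x}$, and the added triples supply exactly $vx^\alpha e^{-N_*x}$. This gives the upper bound in (17).

For the lower bound, multiply every $g$ by $\min\{1,L/(vx^\alpha)\}$, which can only decrease $f(x)$. After this change, $g\le C\delta$ for the triples with $Nx\ge\theta$ and for the added triples. These triples alone give the bound. It follows from (17) that

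$$\Big|\prod_{\text{list}}\Pi_{j,N,\gamma}-e^{-vF}\Big|\le C\delta\quad\text{on }\mathscr P_K. \tag{18}$$

It remains to choose deadlines for each triple. If $\alpha>1$, compute (7) from $n_0$ and $\lambda$. Set $\tau_i=\min\{N,1/\Lambda_i\}$ for $i<j$, and $\tau_j=N$. If $\alpha<1$, then $j=1$ and only the last rule applies. If now $\pi_0>vN^{-\alpha}$, decrease $\tau_1$ until equality holds. These deadlines satisfy

$$W(p)=\tilde O(n_0^2)\ \text{ whenever }vF\le L,\qquad\gamma N/\pi_0=\tilde O(n_0^2). \tag{19}$$

For the first assertion, fix $s<N$ and let $i$ be the number of deadlines not exceeding $s$.

- If $i\le j-2$, then $\alpha>1$, $i\le\alpha-1$ and $s<1/\Lambda_{i+1}$. Jensen's inequality gives $\sum_kp_k^{i+1}\le F^{i/(\alpha-1)}\le L\lambda^i$. By (8), the expression in (15) is at most $L\lambda^i/(\Lambda_{i+1}^2\Lambda_1\cdots\Lambda_i)=Ln_0^2$.
- If $i\ge j-1$, then $i+1\ge\alpha$, so $x^{i+1}\mathrm{Po}(j;sx)\le Cs^{\alpha-i-1}x^\alpha$. Use $s<\tau_j$ when $i=j-1$. The expression in (15) is then at most $Cs^{1+\alpha-j}\tau_1\cdots\tau_jF\le CN^{1+\alpha}\pi_0F\le CLN$.

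For the second assertion, note that $\gamma N/\pi_0\le CN$ if $\tau_1$ was decreased or if $\alpha<1$. Otherwise $N/\pi_0=n_0^2N^m/A_{m-1}$ for some $1\le m\le j$, and $\gamma\le C\min\{1,(Nt)^{-\alpha}\}$.

- If $m\le\alpha$ or $Nt\le1$, then $\gamma N^m\le Ct^{-m}$. By (8) and $\beta(\alpha)\ge\beta_m(\alpha)$, one has $A_{m-1}t^m\ge1$.
- If $m>\alpha$ and $Nt>1$, then $\alpha\notin\{2,3\}$, so $\beta(\alpha)\ge1/2$. Since $N=\tilde O(1/\lambda)$, one has $\gamma N^m=\tilde O(\lambda^{1-m})$. By (8), $A_{m-1}\lambda^{m-1}\ge(n_0^2\lambda)^2\ge1$.

This proves (19), so Lemma 5 applies to every triple with $n=\tilde O(n_0)$. The product of the resulting polynomials has degree $\tilde O(n_0)$ and is within $\tilde O(1/K)$ of $\prod G\cdot\prod\Pi_{j,N,\gamma}$.

If $vF\le L$, then $\prod G\ge1-\tilde O(1/K)$, and (18) gives the required approximation. If $vF>L$, then both $e^{-vF}$ and $\prod G\cdot\prod\Pi_{j,N,\gamma}$ lie in $[0,C\delta]$, again by (18).

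*Upper bound for $\alpha=\infty$.* Keep $\delta=L^{-2}$, and take $j=\lceil L^6\rceil$ and $\gamma=1$. For $1\le N\le jK$, use $\tau_1=\sqrt N$ and $\tau_2=\cdots=\tau_j=N$. Then $N/\pi_0=N^{3/2}$. Since $a\,\mathrm{Po}(j;a)\le j+1$, also $W(p)\le(j+1)N^{3/2}$ for every $p$. By Lemma 5, $\Pi_{j,N,1}$ is within $2/K$ of a polynomial of degree $\tilde O(K^{3/4})$.

For $b\in[1/K,1]$, let $\Psi_b$ be the product of $(\Pi_{j,\,j/x,\,1})^j$ over the grid $x=b(1+1/j)^l\le1$, $l\ge0$. Write $p_*=\max_kp_k$.

- If $p_*\ge b$, some grid point has $jp_*/x\in[j,j+1]$. Then $\mathrm{po}(j;jp_*/x)\ge c/\sqrt j$, so $\Psi_b\le1/K$.
- If $p_*\le(1-\delta)b$, every $\mathrm{po}(j;jp_k/x)$ is at most $e^{-j\delta^2/2}\le e^{-L^2/2}$, so $\Psi_b\ge1-1/K$.

Summing over $b=e^{-l\delta}\ge1/K$, $l\ge0$, gives $\delta\sum_b\Psi_b=-\ln p_*+O(\delta)$. Replacing each factor by its polynomial completes the proof. □

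**Remark 1.** *The two bounds meet in the quantity $A_{m-1}t^m=n^2t\prod_{j<m}(t/\Lambda_j)$. In Lemma 2 it limits the response to one letter of mass $t$. In Lemma 5, with $N=1/t$, the product is the order of the chance that such a letter meets its deadlines, and $n^2t$ is the gain from amplification. The formula for $\beta(\alpha)$ changes whenever one more deadline becomes binding.*

**Remark 2.** *No bound on variance is claimed, and the estimators above are not proposed for use on a single sample. They show that the lower bounds, which hold for all estimators, have the correct exponents. The powers of $\ln K$ in Theorem 1 are not determined here.*

*Proof of Corollary 1.* Take the median of $O(\ln L)$ runs and clip it to $[0,L]$. Its failure probability is at most $1/L$, so its mean is within $\varepsilon+1$ of $H_\alpha$ of the letter frequencies.

Each output probability of a $T'$-query algorithm is a polynomial of degree at most $2T'$ in the indicators of the letters at the positions of the string (Beals, Buhrman, Cleve, Mosca and de Wolf, 2001; Aaronson and Shi, 2004). Draw the string *iid* from $p$. The mean output becomes a polynomial in $p$ of degree $O(T\ln L)$. Since $H_\alpha$ is uniformly continuous on $\mathscr P_K$, for long enough strings this polynomial is within $\varepsilon+2$ of $H_\alpha(p)$ for all $p$. Thus $CT\ln L\ge n_\alpha(K,\varepsilon+2)$, and Theorem 1 applies. □

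*Proof of Theorem 2.* With $\phi$ as in (13), consider

$$Q(p)=\sum_{k=1}^Kp_k\int_{p_k}^1\frac{1-\phi(s)}s\,ds.$$

This polynomial has degree at most $n$. It becomes (2) if $\phi(s)$ is replaced by $(1-s)^{n-1}$. Since $0\le\phi(s)\le2/(1+n^2s)$, Jensen's inequality gives

$$0\le H_1-Q\le2\sum_{k:\,p_k>0}p_k\ln\Big(1+\frac1{n^2p_k}\Big)\le2\ln\Big(1+\frac K{n^2}\Big).$$

Adding the constant $\ln(1+K/n^2)$ to $Q$ proves the upper bound.

For the lower bound, apply Lemma 3 with $j=1$ and $\lambda=z=\min\{1/K,\ c_1/n^2\}$, where $c_1$ is a small absolute constant. By Part 1 with $\alpha=1$, the common mean $\bar v$ of $\mu_\pm$ is at most $Cz$.

Use (14) with $M=K-1$. The chain rule for entropy gives $H_1=\sum_{k<K}h(V_k)\prod_{i<k}(1-V_i)$. Since $\bar v\le C/K$, Part 2 of Lemma 3 gives

$$2B_1(n,K)\ge\sum_{k=0}^{K-2}(1-\bar v)^k\int h\,d(\mu_+-\mu_-)\ge cKz\ln\frac1{n^2z}.$$

For either value of $z$, the right side is at least $c\ln(1+K/n^2)$. □
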